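# The cost of decoupling the layers in a multi-layer tide model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotter, Kirby and Morris precondition a multi-layer tide model with a weighted $H(\mathrm{div})$ inner product, and reduce its dense inter-layer coupling to a tridiagonal one without loss. We determine what is lost when the coupling is removed altogether. Let $R$ be the ratio of the largest to the smallest thickness of the bottom layer. We precondition the inner product by one independent sparse solve per layer, with condition number at most $\sqrt R$ for all densities, meshes, time steps and numbers of layers. No positive-definite preconditioner whose inverse is a sum of symmetric vertical–horizontal Kronecker products, however many, has a better bound in terms of $R$ alone. For each individual stratification we find the optimal condition number in this class, in the worst case over bathymetry, mesh and time step, up to absolute constants. For $N$ layers with equally spaced, comparable densities, equally thick upper layers, and a bottom layer filling half of the deepest column, it has order $\min\{R^{1/3},N^{1/2}\}$.

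## 1. Introduction

Layered ocean models describe the internal tides generated where stratified water flows over topography. Implicit time stepping allows them to take long steps, but each step requires solving a system that couples every layer. Building on the single-layer work of Kirby and Kernell [7], Cotter, Kirby and Morris [3] gave a weighted-norm preconditioner for this system and two ways to make its momentum block cheaper. Dropping the coupling gives independent single-layer problems, but their condition number bound is of order $N^2$ for $N$ layers at large time steps. A change of variables loses nothing, but leaves neighboring layers coupled. This raises the question of whether a better transformation can give both independence and robustness.

Over a flat bottom it can. Vertical normal modes separate the equations (see, e.g., [11]), an instance of fast diagonalization [9]. Over variable bathymetry, one may freeze the coefficients in the classical way [2], which gives the bound $R$, or let the modes vary in space [6]. Related work treats approximately factorized coefficients in atmospheric multigrid [4] and quasi-optimal constant-coefficient preconditioners for a single dispersive layer [5]. Algebraically, the momentum block is a sum of three Kronecker products. Voet [12] constructs approximate inverses of low Kronecker rank for such sums, and Li [8] studies condition-optimal preconditioning by a single Kronecker product. We know of no earlier lower bound for this problem that allows arbitrary Kronecker rank.

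Here, we attach two numbers $K_1,K_2\in[1,\sqrt R]$ to each stratification. In the worst case over bathymetry, mesh and time step, the best condition number that a sum of independent single-layer solves can achieve for the momentum block lies between $K_1/15$ and $\min\{52K_1,\sqrt R\}$. The upper bound uses $N$ sparse solves, while the lower bound allows any number of dense ones. For lowest-order Raviart–Thomas elements, the same obstruction holds at large time steps for modes that vary from edge to edge. The number $K_2$ plays the role of $K_1$ for the full mixed system, provided the elevation block of [3] is kept and the rotation and damping per step are bounded.

## 2. Model and discretization

We use the model of [3] on a polygon $\Omega$. There are $N\ge2$ layers with densities $0<\rho_1<\dots<\rho_N$ and rest thicknesses $\bar D_i$. Put
$$
\mu_i=\rho_i/\bar D_i,\qquad \mathcal M=\operatorname{diag}(\mu_1,\dots,\mu_N),\qquad \mathcal A_{ij}=\rho_{\min\{i,j\}}.
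$$
Only $\mu_N$ varies in space. A *stratification* consists of the densities, the constants $\mu_1,\dots,\mu_{N-1}$, and bounds $0<t_0<t_1$. A bathymetry is *admissible* if $t_0\le\mu_N(x)\le t_1$, and we set $R=t_1/t_0$.

Let $V$ be the subspace of $H(\mathrm{div};\Omega)$ with zero normal trace. Let $V_h\subset V$ be Raviart–Thomas or Brezzi–Douglas–Marini spaces on a shape-regular family of triangulations. The matching discontinuous space $W_h$ contains $\nabla\cdot V_h$ and the constants. Writing $(\cdot,\cdot)_{\mathcal S}$ for the $\mathcal S$-weighted $L^2$ product, an implicit step leads to the following form on $V_h^N\times W_h^N$:
$$
\begin{aligned}
\hat a((u,\eta),(v,w))={}&(u,v)_{\mathcal M}+\tfrac k\epsilon(u^\perp,v)_{\mathcal M}+k(\mathcal Bu,v)\\
&+Fr^2\big[(\eta,w)_{\mathcal A}-k(\eta,\nabla\cdot v)_{\mathcal A}+k(\nabla\cdot u,w)_{\mathcal A}\big].
\end{aligned}
$$
Here $k$ is proportional to the time step, and $\epsilon$ and $Fr$ are the Rossby and Froude numbers. The damping matrix satisfies $0\preceq\mathcal B\preceq B\mathcal M$ for some constant $B$. We put $\tau=Fr\,k$ and $\Lambda=1+k/\epsilon+kB$.

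The preconditioner of [3] is $\operatorname{diag}(\mathrm C_\tau,\mathrm M^W)$, where $\mathrm M^W$ is the elevation mass matrix and
$$
\mathrm C_\tau=\mathrm M+\tau^2\mathrm E^{\mathcal A},\qquad \mathrm E^{\mathcal A}=\mathcal A\otimes E,
$$
is the matrix of
$$
c(u,v)=(u,v)_{\mathcal M}+\tau^2(\nabla\cdot u,\nabla\cdot v)_{\mathcal A}.
$$
Here $E$ is the single-layer div–div matrix. We want to replace $\mathrm C_\tau$ by a matrix $\mathrm P$ of the following kind.

**Definition 2.1.** A symmetric positive-definite matrix $\mathrm P$ is *additive* if
$$
\mathrm P^{-1}=\sum_{j=1}^J\mathcal S_j\otimes X_j
$$
for some $J$, with symmetric $N\times N$ matrices $\mathcal S_j$ and symmetric single-layer matrices $X_j$. It is *modal* if $J=N$ and $\mathcal S_j=b_jb_j^T$ for a basis $b_1,\dots,b_N$ of $\mathbb R^N$.

All of these factors may depend on the bathymetry, mesh and time step. The decoupled preconditioner of [3, Section 5.1] is modal, and additive Schwarz methods with subspaces $b_j\otimes V_h$ are additive.

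We write $S[v]=v^TSv$. The condition number $\operatorname{cond}(\mathrm P,\mathrm C)$ is the least $\kappa$ such that some multiple of $\mathrm P$ lies between $\mathrm C$ and $\kappa\mathrm C$.

## 3. More about $\mathcal A$ and $\mathcal M$

Let $e$ be the last canonical basis vector of $\mathbb R^N$, and define
$$
\mathcal U=\operatorname{diag}(\mu_1,\dots,\mu_{N-1},0),\qquad \mathcal M_i=\mathcal U+t_i\,ee^T\quad(i=0,1).
$$
Thus $\mathcal M_0$ belongs to the deepest water and $\mathcal M_1$ to the shallowest. With $\rho_0=0$, we have the standard identity
$$
\mathcal A[v]=\sum_{j=1}^N(\rho_j-\rho_{j-1})\Big(\sum_{i\ge j}v_i\Big)^2. \tag{3.1}
$$
A counterflow in the upper layers lowers the potential energy associated with a bottom flux, at a cost in kinetic energy. We record this trade-off by
$$
\alpha(m)=\min\{\mathcal A[v]:\ v_N=1,\ \mathcal U[v]\le m\},\qquad m>0.
$$
The function $\alpha$ is nonincreasing and convex, hence continuous. By (3.1), $\alpha(m)\ge\rho_N-\rho_{N-1}$, and the vector $(0,\dots,0,-1,1)$ gives equality when $m\ge\mu_{N-1}$.

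For $p=1,2$, we define $K_p$ as the solution $K\in[1,\sqrt R]$ of
$$
\alpha(Kt_0)=K^p\,\alpha(t_1/K). \tag{3.2}
$$
The left side minus the right is continuous, strictly decreasing, nonnegative at $1$ and nonpositive at $\sqrt R$. So the solution exists and is unique. If $K_pt_0\ge\mu_{N-1}$, the left side is the minimum of $\alpha$, which forces $K_p=1$. Hence
$$
K_p\le\max\{1,\mu_{N-1}/t_0\}. \tag{3.3}
$$

Both our upper and lower bounds use one splitting of $e$.

**Lemma 3.1.** *For every $m>0$ there are $a,\ell\in\mathbb R^N$ with $a+\ell=e$ and*
$$
(a\cdot v)^2\le\frac{\mathcal U[v]}m,\qquad(\ell\cdot v)^2\le\frac{\mathcal A[v]}{\alpha(m)}\qquad\text{for all }v\in\mathbb R^N.
$$

*Proof.* Let $\mathcal H=\mathcal U/m+\mathcal A/\alpha(m)$. If $v_N=1$, then $\mathcal U[v]>m$ or $\mathcal A[v]\ge\alpha(m)$. By homogeneity, $v_N^2\le\mathcal H[v]$ for all $v$. For $\zeta=\mathcal H^{-1}e$ we have $\mathcal H[\zeta]=\zeta_N$, and therefore $\mathcal H[\zeta]\le1$. Take $a=\mathcal U\zeta/m$ and $\ell=\mathcal A\zeta/\alpha(m)$, and apply the Cauchy–Schwarz inequality. ∎

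## 4. A layer-decoupled preconditioner

Suppose that a basis $b_1,\dots,b_N$ is orthogonal for three matrices $\hat{\mathcal M}_0,\hat{\mathcal M}_1,\hat{\mathcal A}$ satisfying
$$
\mathcal M_i\preceq\hat{\mathcal M}_i\preceq\kappa_M\mathcal M_i\quad(i=0,1),\qquad \mathcal A\preceq\hat{\mathcal A}\preceq\kappa_A\mathcal A. \tag{4.1}
$$
With $\omega=(\mu_N-t_0)/(t_1-t_0)\in[0,1]$, we have $\mathcal M=(1-\omega)\mathcal M_0+\omega\mathcal M_1$. Let $\hat{\mathrm M}$ be the mass matrix with weight $\hat{\mathcal M}=(1-\omega)\hat{\mathcal M}_0+\omega\hat{\mathcal M}_1$, and set
$$
\mathrm P=\hat{\mathrm M}+\tau^2\hat{\mathcal A}\otimes E. \tag{4.2}
$$
For $u=\sum_jb_j\otimes u_j$,
$$
\mathrm P[u]=\sum_{j=1}^N\int_\Omega\hat{\mathcal M}[b_j]\,|u_j|^2+\tau^2\hat{\mathcal A}[b_j]\,(\nabla\cdot u_j)^2\,dx.
$$
So $\mathrm P$ is modal. Applying its inverse takes $N$ independent sparse single-layer solves, plus two $N\times N$ matrix–vector products per horizontal degree of freedom. Integrating (4.1) gives
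$$
\mathrm C_\tau\preceq\mathrm P\preceq\max\{\kappa_M,\kappa_A\}\,\mathrm C_\tau. \tag{4.3}
$$
It remains to choose the basis.

**Proposition 4.1.** *For every stratification, (4.1) can be achieved with $(\kappa_M,\kappa_A)=(\sqrt R,1)$. For $p=1,2$, it can also be achieved with $(\kappa_M,\kappa_A)=(52K_p,\,52K_p^p)$.*

*Proof.* Let $\mathcal M_*=\mathcal U+\sqrt{t_0t_1}\,ee^T$. The first claim follows by taking the eigenvectors of the pencil $(\mathcal A,\mathcal M_*)$ together with
$$
\hat{\mathcal M}_0=\mathcal M_*,\qquad \hat{\mathcal M}_1=\sqrt R\,\mathcal M_*,\qquad \hat{\mathcal A}=\mathcal A.
$$

For the second, write $K=K_p$, $m_0=Kt_0$ and $m_1=t_1/K$. If $K>\sqrt R/2$, the first claim suffices, so we assume $m_0\le m_1/4$. Let $b$ be the minimizer defining $\alpha(m_0)$, and take $a,\ell$ from Lemma 3.1 with $m=m_1$. Then $|a\cdot b|\le\frac12$, so $\ell\cdot b\ge\frac12$. Every $v$ splits as
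$$
v=\xi b+y,\qquad \xi=\frac{\ell\cdot v}{\ell\cdot b},\qquad \ell\cdot y=0.
$$
Our basis consists of $b$ and a basis of $\ell^\perp$ orthogonal for both $\mathcal U$ and $\mathcal A$. It is orthogonal for the forms
$$
\mathcal Q_i[v]=m_i\xi^2+\mathcal U[y]\quad(i=0,1),\qquad \mathcal Q_A[v]=\mathcal A[b]\,\xi^2+\mathcal A[y].
$$

We first bound these forms from above. Since $\ell\cdot v=v_N-a\cdot v$,
$$
\xi^2\le4(\ell\cdot v)^2\le4\Big(\frac1{t_i}+\frac1{m_1}\Big)\mathcal M_i[v].
$$
Also $\xi^2\le4\mathcal A[v]/\alpha(m_1)$, and $\mathcal A[b]=K^p\alpha(m_1)$ by (3.2). Therefore
$$
m_0\xi^2\le5K\mathcal M_0[v],\qquad m_1\xi^2\le8\mathcal M_1[v],\qquad \mathcal A[b]\,\xi^2\le4K^p\mathcal A[v].
$$
The triangle inequality for $y=v-\xi b$, with $\mathcal U[b]\le m_0\le m_1/4$, now gives
$$
\mathcal U[y]\le(1+\sqrt5)^2K\mathcal M_0[v],\qquad \mathcal U[y]\le(1+\sqrt2)^2\mathcal M_1[v],\qquad \mathcal A[y]\le9K^p\mathcal A[v].
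$$
Thus $\mathcal Q_0\preceq16K\mathcal M_0$, $\mathcal Q_1\preceq14\mathcal M_1$ and $\mathcal Q_A\preceq13K^p\mathcal A$.

In the other direction, $\mathcal A\preceq2\mathcal Q_A$. Because $y_N=a\cdot y$, we have $\mathcal M_i[y]\le(1+t_i/m_1)\,\mathcal U[y]$. We also have $\mathcal M_i[b]\le m_0+t_i$. The triangle and Cauchy–Schwarz inequalities yield
$$
\mathcal M_i[v]\le\Big(\frac{m_0+t_i}{m_i}+1+\frac{t_i}{m_1}\Big)\mathcal Q_i[v].
$$
The factor is at most $13/4$ for $i=0$ and at most $13K/4$ for $i=1$. We take $\hat{\mathcal M}_0=\frac{13}4\mathcal Q_0$, $\hat{\mathcal M}_1=\frac{13}4K\mathcal Q_1$ and $\hat{\mathcal A}=2\mathcal Q_A$. ∎

Together with (4.3), this proves our upper bound.

**Theorem 4.2.** *For every stratification there is a fixed vertical basis for which the modal preconditioner (4.2) satisfies*
$$
\operatorname{cond}(\mathrm P,\mathrm C_\tau)\le\min\{\sqrt R,\ 52K_1\}
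$$
*for every admissible bathymetry, every mesh and every $\tau>0$.*

By (3.3), this bound is uniform whenever the bottom layer is nowhere much thicker than the layer above it, even if it nearly vanishes in places.

## 5. Lower bounds

In this section, $\Omega$ is the unit square.

### 5.1. Channels through a shelf

Consider deep channels that cover a fraction $\theta\in(0,1)$ of a shallow shelf. If $y,z\in\mathbb R^N$ are the layer transports along the channels and over the shelf, a natural model for $c$ is
$$
\mathsf C_s[y,z]=\frac{\mathcal M_0[y]}\theta+\frac{\mathcal M_1[z]}{1-\theta}+s\,\mathcal A[y+z].
$$
We first show that the finite element problem contains this model to any accuracy.

**Lemma 5.1.** *Fix $\theta,\beta\in(0,1)$ and finitely many values $s>0$. There are a smooth admissible bathymetry and functionals $F_0,F_1\in V'$ with the following property. Define $\Phi:V_h^N\to\mathbb R^{2N}$ by $\Phi u=(F_0u,F_1u)$, with each $F_i$ acting layer by layer. Then, for all sufficiently small $h$ and each of the given $s$,*
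$$
(1-\beta)\,\mathsf C_s^{-1}\preceq\Phi\,\mathrm C_\tau^{-1}\Phi^T\preceq(1+\beta)\,\mathsf C_s^{-1},\qquad \tau=\sqrt s/\pi.
$$

*Proof.* For a positive integer $n$, let $\chi(x_2)$ be $1$ where the fractional part of $nx_2$ is less than $\theta$, and $0$ elsewhere. Start with $\mu_N=t_0\chi+t_1(1-\chi)$. Let $\phi=\sqrt2\sin\pi x_1$ and, with superscripts denoting Cartesian components, put
$$
F_0v=\int_\Omega\chi\,\phi\,v^1\,dx,\qquad F_1v=\int_\Omega(1-\chi)\,\phi\,v^1\,dx.
$$

Let $u\in V^N$ and $(y,z)=\Phi u$. Integration by parts gives
$$
y+z=\frac1\pi\int_\Omega\sqrt2\cos(\pi x_1)\,\nabla\cdot u\,dx.
$$
Since $\int\chi\phi^2=\theta$ and $\int(1-\chi)\phi^2=1-\theta$, three applications of Cauchy–Schwarz show that $\mathsf C_s[\Phi u]\le c(u,u)$.

Conversely, given $(y,z)$, put $q=y/\theta-z/(1-\theta)$ and $X(x_2)=\int_0^{x_2}(\chi-\theta)$. Define
$$
u^1=\phi\,\big(y+z+(\chi-\theta)q\big),\qquad u^2=-\phi'Xq.
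$$
We have $X(0)=X(1)=0$ and $\nabla\cdot u=\phi'\,(y+z)$, so $u\in V^N$. The component $u^1$ equals $\phi y/\theta$ in the channels and $\phi z/(1-\theta)$ on the shelf, and $|X|\le1/n$. Hence $\Phi u=(y,z)$ and $c(u,u)=\mathsf C_s[y,z]+O(n^{-2})$. It follows that, for each $f\in\mathbb R^{2N}$,
$$
\max_{u\in V^N}\big(2f\cdot\Phi u-c(u,u)\big)\longrightarrow\mathsf C_s^{-1}[f]\qquad(n\to\infty). \tag{5.1}
$$

Now fix a large $n$, and with it $F_0$ and $F_1$. Choose smooth admissible $\mu_N^{(j)}\to\mu_N$ almost everywhere. The corresponding forms $c^{(j)}$ are uniformly coercive, and the maximizers in (5.1) satisfy
$$
c^{(j)}(u^{(j)}-u,v)=\big((\mu_N-\mu_N^{(j)})u_N,v_N\big).
$$
By dominated convergence $u^{(j)}\to u$, so the maximum values $f\cdot\Phi u^{(j)}$ converge.

Finally, fix a large $j$. The maximum over $V_h^N$ equals $(\Phi\mathrm C_\tau^{-1}\Phi^T)[f]$, and it tends to the maximum over $V^N$ by Céa's lemma. All three limits concern quadratic forms on $\mathbb R^{2N}$, so they hold in norm. ∎

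If $\mathrm P$ is additive, each $N\times N$ block of $\mathsf G=\Phi\mathrm P^{-1}\Phi^T$ is a linear combination of the $\mathcal S_j$. Hence
$$
\text{all four blocks of }\mathsf G\text{ are symmetric.} \tag{5.2}
$$
This is the only consequence of additivity that we use. The idea is borrowed from the partial transposition test for quantum entanglement [10], in its real form [1].

### 5.2. An arbitrary stratification

The flow that additive preconditioners cannot represent keeps its bottom transport in the channels, while its counterflow spreads over the whole shelf.

**Proposition 5.2.** *Fix a stratification and $p\in\{1,2\}$, and let $K=K_p$. There are a smooth admissible bathymetry and $\tau>0$ such that, for all sufficiently small $h$, every additive $\mathrm P$ with*
$$
\mathrm M+K^{1-p}\tau^2\mathrm E^{\mathcal A}\preceq\mathrm P\preceq\kappa\,\mathrm C_\tau
$$
*has $\kappa\ge K/15$.*

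*Proof.* Again let $m_0=Kt_0$ and $m_1=t_1/K$. Choose
$$
\theta=\frac{t_0}{m_1}=\frac KR<1,\qquad s=\frac{m_1}{\alpha(m_1)},\qquad s'=K^{1-p}s.
$$
Then $m_0/\theta=t_1$, and $s'\alpha(m_0)=t_1$ by (3.2). Apply Lemma 5.1 to $s$ and $s'$ with $\beta=10^{-3}$, and take $\tau=\sqrt s/\pi$. The hypothesis on $\mathrm P$ gives
$$
\frac{1-\beta}\kappa\,\mathsf C_s^{-1}\preceq\mathsf G\preceq(1+\beta)\,\mathsf C_{s'}^{-1}. \tag{5.3}
$$
Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm defined by $\mathsf G$.

First, three vectors are short. Take $a,\ell$ from Lemma 3.1, this time with $m=m_0$. Each of $z_N^2$, $(a\cdot y)^2$ and $(\ell\cdot(y+z))^2$ is at most $\mathsf C_{s'}[y,z]/t_1$. By duality and (5.3),
$$
|(0,e)|,\ |(a,0)|,\ |(\ell,\ell)|\ \le\ \sigma:=\sqrt{(1+\beta)/t_1}. \tag{5.4}
$$

Second, two vectors are long. Let $b$ be the minimizer defining $\alpha(m_1)$, and put $y=e+\theta(b-e)$ and $z=(1-\theta)(b-e)$. Then $y_N=1$, $z_N=0$, and
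$$
\mathsf C_s[y,z]=t_0/\theta+\mathcal U[b]+s\mathcal A[b]\le3m_1.
$$
So $g_0=|(e,0)|$ and $g_1=|(e,e)|$ satisfy
$$
g_0^2,\ g_1^2\ \ge\ \frac{1-\beta}{3\kappa m_1}. \tag{5.5}
$$

Finally, (5.2) gives $\langle(\ell,0),(e,e)\rangle=\langle(e,0),(\ell,\ell)\rangle$. Using $e=a+\ell$ and (5.4),
$$
\begin{aligned}
g_0^2+g_1^2-\sigma^2&\le2\langle(e,0),(e,e)\rangle\\
&=2\langle(a,0),(e,e)\rangle+2\langle(e,0),(\ell,\ell)\rangle\le2\sigma(g_1+g_0).
\end{aligned}
$$
Thus $(g_0-\sigma)^2+(g_1-\sigma)^2\le3\sigma^2$, and so $\min_i g_i^2\le(1+\sqrt{3/2})^2\sigma^2<4.95\,\sigma^2$. Comparison with (5.5) gives
$$
\kappa\ge\frac{1-\beta}{1+\beta}\cdot\frac K{14.85}\ge\frac K{15}.\qquad∎
$$

The case $p=1$ matches Theorem 4.2.

**Theorem 5.3.** *For every stratification there are a smooth admissible bathymetry on the unit square and $\tau>0$ such that, for all sufficiently small $h$, every additive $\mathrm P$ satisfies*
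$$
\operatorname{cond}(\mathrm P,\mathrm C_\tau)\ge K_1/15.
$$

### 5.3. The exact worst case

As a bound in terms of $R$ alone, $\sqrt R$ cannot be improved even by a constant factor.

**Theorem 5.4.** *Let $N=2$. Fix $\rho_1$, $t_0<t_1$, $\mu_1=\sqrt{t_0t_1}$ and $\kappa<\sqrt R$. If $\rho_2-\rho_1$ is small enough, there are a smooth admissible bathymetry and $\tau>0$ such that, for all sufficiently small $h$, every additive $\mathrm P$ has $\operatorname{cond}(\mathrm P,\mathrm C_\tau)>\kappa$.*

*Proof.* Put $r=\sqrt R$ and $\delta=\rho_2-\rho_1$. Use Lemma 5.1 with $\theta=1/(1+r)$, $s=\delta^{-1/2}$ and $\beta=\delta$. In the coordinates $(y_1,y_2,z_1,z_2)$, with $\mathbf 1=(1,1,1,1)^T$,
$$
\mathsf C_s=\mathsf D^{-1}+s\rho_1\mathbf 1\mathbf 1^T+O(\delta^{1/2}),\qquad \mathsf D=\frac\theta{\mu_1}\operatorname{diag}(1,r,r,1).
$$
By the Sherman–Morrison formula, as $\delta\to0$,
$$
\mathsf C_s^{-1}\to\mathsf H=\mathsf D-\frac{\mathsf D\mathbf 1\mathbf 1^T\mathsf D}{\mathsf D[\mathbf 1]}.
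$$
Suppose the claim fails along a sequence $\delta\to0$. Scaling $\mathrm P$ and passing to a subsequence, we obtain a limit $\mathsf G$ with $\mathsf H\preceq\mathsf G\preceq\kappa\mathsf H$. By (5.2), $\mathsf G_{14}=\mathsf G_{23}$.

Since $\mathsf H\mathbf 1=0$, also $\mathsf G\mathbf 1=0$, so $\mathsf G[(1,0,0,1)]=\mathsf G[(0,1,1,0)]$. Subtracting $4\mathsf G_{14}=4\mathsf G_{23}$ gives $\mathsf G[f]=\mathsf G[f']$ for $f=(1,0,0,-1)$ and $f'=(0,1,-1,0)$. Both vectors are orthogonal to $\mathsf D\mathbf 1$, so $\mathsf H[f']=r\,\mathsf H[f]>0$. Therefore
$$
r\,\mathsf H[f]=\mathsf H[f']\le\mathsf G[f']=\mathsf G[f]\le\kappa\,\mathsf H[f],
$$
which contradicts $\kappa<r$. ∎

### 5.4. Modes that vary in space

One might hope to escape these bounds by adapting the basis to the local depth. Let $V_h$ be the lowest-order Raviart–Thomas space, with basis functions $\psi_i$ dual to the fluxes through interior edges. Call $\mathrm P$ *locally modal* if each edge $i$ has a basis $b_1^i,\dots,b_N^i$ of $\mathbb R^N$ such that the $N$ spaces $S_j=\operatorname{span}_i\{b_j^i\otimes\psi_i\}$ are mutually $\mathrm P$-orthogonal. The bases may depend on $\tau$.

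Let $\kappa_*$ be the infimum of those $\kappa$ for which (4.1) can be achieved with $\kappa_M=\kappa_A=\kappa$. By (4.3) and Theorem 5.3, $\kappa_*\ge K_1/15$.

**Theorem 5.5.** *Fix an admissible bathymetry and a triangulation whose interior vertices form a connected graph. Suppose that, for $l=0,1$, there is a vertex whose closed star avoids $\partial\Omega$ and on whose star $\mu_N=t_l$. Then*
$$
\lim_{\tau\to\infty}\ \inf_{\mathrm P\text{ locally modal}}\operatorname{cond}(\mathrm P,\mathrm C_\tau)=\kappa_*.
$$

*Proof.* By (4.3), the infimum never exceeds $\kappa_*$. Suppose that locally modal matrices satisfy $\mathrm C_\tau\preceq\mathrm P_\tau\preceq\kappa\mathrm C_\tau$ along a sequence $\tau\to\infty$. We show that $\kappa\ge\kappa_*$.

Let $\Pi_j^\tau$ be the $\mathrm P_\tau$-orthogonal projection onto $S_j$. It acts on the coefficients of edge $i$ by a rank-one projection $\pi_{ji}^\tau$, and
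$$
\mathrm C_\tau[\Pi_j^\tau u]\le\kappa\,\mathrm C_\tau[u]. \tag{5.6}
$$
The forms $v\mapsto\mathrm C_\tau[v\otimes\psi_i]/(\tau^2E_{ii})$ tend to $\mathcal A$, so (5.6) shows that the $\pi_{ji}^\tau$ are bounded. Also $\mathrm P_\tau^{-1}\preceq\mathrm M^{-1}$. Along a subsequence, $\pi_{ji}^\tau\to\pi_{ji}$, $\Pi_j^\tau\to\Pi_j$ and $\mathrm P_\tau^{-1}\to\mathrm G$. For each $i$, the $\pi_{ji}$ are still complementary rank-one projections.

Let $z\in V_h$ be the rotated gradient of the hat function of an interior vertex. It is divergence-free, so dividing (5.6) by $\tau^2$ shows that $\Pi_j(v\otimes z)$ is divergence-free for every $v$. In each triangle at the vertex, $z$ has outward fluxes $1$ and $-1$ through the two edges $i,i'$ that meet the vertex, and none through the third. Hence $\pi_{ji}=\pi_{ji'}$. By connectedness, all edges with an interior endpoint share the same projections $\pi_j$. Let $b_j$ span the range of $\pi_j$.

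For one such edge, let $\hat{\mathcal A}$ be a subsequential limit of the forms $v\mapsto\mathrm P_\tau[v\otimes\psi_i]/(\tau^2E_{ii})$. Then $\mathcal A\preceq\hat{\mathcal A}\preceq\kappa\mathcal A$, and the $b_j$ are $\hat{\mathcal A}$-orthogonal.

Next take $z$ at the vertex where $\mu_N=t_l$, and let $F=(\cdot,z)/\|z\|$. For $f\in\mathbb R^N$, the solution of $\mathrm C_\tau u=f\otimes F$ is $\mathcal M_l^{-1}f\otimes z/\|z\|$. Thus $\mathrm C_\tau^{-1}[f\otimes F]=\mathcal M_l^{-1}[f]$. Defining $\hat{\mathcal M}_l^{-1}[f]=\mathrm G[f\otimes F]$, we obtain $\mathcal M_l\preceq\hat{\mathcal M}_l\preceq\kappa\mathcal M_l$.

Orthogonality of the $S_j$ gives $\mathrm G=\sum_j\Pi_j\mathrm G\Pi_j^T$, and $F$ involves only edges with an interior endpoint. Therefore $\hat{\mathcal M}_l^{-1}=\sum_j\pi_j\hat{\mathcal M}_l^{-1}\pi_j^T$, so the $b_j$ are $\hat{\mathcal M}_l$-orthogonal. This establishes (4.1) with both constants equal to $\kappa$. ∎

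## 6. Preconditioning the full system

As in [3], the preconditioner $\operatorname{diag}(\mathrm P,\mathrm M^W)$ corresponds to the norm $(\mathrm P[u]+Fr^2\|\eta\|_{\mathcal A}^2)^{1/2}$. Let $\Gamma$ and $\gamma$ be the continuity and inf-sup constants of $\hat a$ in this norm, so that $\Gamma/\gamma$ is the condition number of the preconditioned system. We use [3, Theorem 3.2], which states that $\gamma\ge1/(2\sqrt3)$ when $\mathrm P=\mathrm C_\tau$.

The divergence enters $\hat a$ only through its off-diagonal blocks. This allows a cruder approximation of $\mathcal A$, and $K_2$ takes the place of $K_1$. The reduction to inequalities for $\mathrm P$ follows the reasoning of Zulehner [13].

**Theorem 6.1.** *Fix a stratification.*

1. *For every admissible bathymetry, mesh and choice of parameters, some modal $\mathrm P$ with sparse single-layer blocks has $\Gamma/\gamma\le208\,\Lambda K_2$.*
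2. *There are a smooth admissible bathymetry on the unit square and $\tau>0$ such that, whenever $Fr\,k=\tau$ and $h$ is sufficiently small, every additive $\mathrm P$ has $\Gamma/\gamma\ge K_2/(30\Lambda^2)$.*

*Proof.* Write $K=K_2$. For the first part, use Proposition 4.1 with $p=2$ and set
$$
\mathrm P=\frac{\hat{\mathrm M}}{52K}+\frac{\tau^2\hat{\mathcal A}\otimes E}{52K^2}.
$$
Since $\mathrm P\preceq\mathrm C_\tau$, we still have $\gamma\ge1/(2\sqrt3)$. Moreover, $\mathrm M\preceq52K\mathrm P$ and $\tau^2\mathrm E^{\mathcal A}\preceq52K^2\mathrm P$. Bounding the four blocks of $\hat a$ separately gives
$$
\Gamma\le\left\|\begin{bmatrix}52\Lambda K&8K\\8K&1\end{bmatrix}\right\|_2\le60\Lambda K,
$$
and $120\sqrt3<208$.

For the second part, take the bathymetry and $\tau$ from Proposition 5.2 with $p=2$. We may assume $\Gamma/\gamma\le K$. Choosing $u=0$ and $\eta$ constant shows that $\gamma\le1$, so $\Gamma\le K$. Testing $(u,0)$ against $(u,0)$ and against $(0,\nabla\cdot u)$ gives
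$$
\mathrm M\preceq\Gamma\mathrm P,\qquad \tau^2\mathrm E^{\mathcal A}\preceq\Gamma^2\mathrm P.
$$

Given a functional $f$ on $V_h^N$, solve $\hat a((u,\eta),(v,w))=f(v)$ for all $(v,w)$. Then $\eta=-k\nabla\cdot u$ and
$$
f(v)=c(u,v)+\tfrac k\epsilon(u^\perp,v)_{\mathcal M}+k(\mathcal Bu,v).
$$
It follows that $\mathrm C_\tau^{-1}[f]\le\Lambda^2\mathrm C_\tau[u]\le\Lambda^2f(u)$. The inf-sup condition gives $\gamma^2\mathrm P[u]\le\mathrm P^{-1}[f]$, so $f(u)\le\mathrm P^{-1}[f]/\gamma$. Hence $\gamma\mathrm P\preceq\Lambda^2\mathrm C_\tau$. Altogether,
$$
\mathrm M+K^{-1}\tau^2\mathrm E^{\mathcal A}\preceq2\Gamma\mathrm P\preceq2\Lambda^2(\Gamma/\gamma)\,\mathrm C_\tau.
$$
Applying Proposition 5.2 to $2\Gamma\mathrm P$ finishes the proof. ∎

## 7. Equally spaced densities

We now evaluate $K_p$ for equally spaced densities, as used in the experiments of [3].

**Proposition 7.1.** *Let $\rho_i=\rho_1+(i-1)\delta$ with $\rho_N\le2\rho_1$, and let each upper layer have thickness $d$. Let the bottom thickness range over $[D_-,D_+]$ with $D_+\le(N-1)d$, so that $R=D_+/D_-$. Then $L_p/8\le K_p\le64L_p$, where*
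$$
L_p=\max\Big\{1,\ \min\big\{(D_+/d)^{1/(p+1)},\ R^{1/(p+2)}\big\}\Big\}.
$$

*Proof.* We claim that, for $0<D\le(N-1)d$,
$$
\tfrac1{32}\,\delta\,(1+D/d)\le\alpha(\rho_N/D)\le\delta\,(1+D/d). \tag{7.1}
$$
For the upper bound, let $n=\lceil D/d\rceil\le N-1$. Take $v_N=1$, $v_i=-1/n$ for $N-n\le i<N$, and $v_i=0$ otherwise. Then $\mathcal U[v]\le\rho_N/(nd)\le\rho_N/D$, and $\mathcal A[v]\le\delta n$ by (3.1).

For the lower bound, any feasible $v$ has $\sum_{i<N}v_i^2\le2d/D$. By Cauchy–Schwarz, $\sum_{i\ge N-j}v_i\ge\frac12$ for $1\le j\le J=\lfloor D/(8d)\rfloor$. Since $J\le N-2$, (3.1) gives $\mathcal A[v]\ge\delta(1+J/4)$, which proves (7.1).

Let $K=K_p$, and note that $KD_-\le D_+/K\le(N-1)d$. Inserting (7.1) into (3.2) yields
$$
\frac1{32}\le\frac{K^{p+1}d+K^{p+2}D_-}{Kd+D_+}\le32.
$$
The left inequality forces $K^{p+1}\ge D_+/(64d)$ or $K^{p+2}\ge R/64$. As $K\ge1$, this gives $K\ge L_p/8$. If $D_+\le Kd$, the right inequality gives $K^p\le64$. Otherwise it gives both $K^{p+1}\le64D_+/d$ and $K^{p+2}\le64R$. In either case $K\le64L_p$. ∎

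The density step $\delta$ has cancelled. When $D_+=(N-1)d$, the optimal worst-case condition numbers of additive preconditioners have the following orders.

| | General $R$ | $D_-=d$ |
|---|---|---|
| Momentum block | $\min\{R^{1/3},N^{1/2}\}$ | $N^{1/3}$ |
| Full system, bounded $\Lambda$ | $\min\{R^{1/4},N^{1/3}\}$ | $N^{1/4}$ |

Thus, when the topography may rise to within one layer thickness of the lowest interface, no additive preconditioner is robust in the number of layers.

## 8. Conclusions and future work

The tridiagonal reformulation of [3] cannot in general be improved to a diagonal one without loss. We have determined the loss up to absolute constants for every stratification, and exactly in the worst case over stratifications. One fixed vertical basis and $N$ sparse solves attain it. Redundant modes and dense horizontal solvers improve the worst case by at most a constant factor.

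Our lower bounds concern condition numbers rather than Krylov iteration counts, and they use unfavorable bathymetries with no restriction on the Courant number. They are therefore consistent with the good performance observed in [3]. We have not tested the new preconditioners numerically.

The bounds also leave out methods that change the elevation block or apply single-layer solves in sequence. Some restriction of the second kind is needed, since eliminating the upper layers and inverting the dense Schur complement on the bottom layer is exact. Whether a short sequence of sparse single-layer solves can be robust in $R$ remains open.
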